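\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}

\title[R\'enyi Convergence of BRWP-Splitting]{A Discrete-Time Proof of R\'enyi Convergence for the\\ Splitting Regularized Wasserstein Proximal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The splitting regularized Wasserstein proximal algorithm is a deterministic sampler for composite potentials. Han, Osher and Li state that, under a Poincar\'e inequality, its R\'enyi divergence decays linearly and then exponentially, up to a bias of second order in the step size. We replace their Fokker--Planck interpolation and heat kernel expansion by a coupling inequality, which follows from the inequalities of H\"older and Jensen. The resulting short proof gives their bounds on bounded time intervals, and gives a second-order bias for all times when the Hessians are Lipschitz. A Gaussian example shows that their explicit bias coefficient cannot hold uniformly in time. With a different coefficient, we prove the uniform second-order bound assuming only Lipschitz scores. This last result needs an additional argument.
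\end{abstract}

\maketitle

\section{Introduction}

Many Bayesian models ask for samples from a density
\[
\rho^*(x)=\frac1Z\exp\big(-\beta(f(x)+g(x))\big),\qquad x\in\mathbb{R}^d,
\]
where $f$ has a Lipschitz gradient and $g$ is a convex penalty with a computable proximal map. Han, Osher and Li \cite{HOL} proposed a noise-free sampler for this problem, called BRWP-splitting. It discretizes the probability flow ODE and estimates the score by the kernel formula for the regularized Wasserstein proximal operator \cite{LLO,TOL}.

Their main convergence result \cite[Theorem 5]{HOL} concerns $R_k=R_q(\rho_k\|\rho_h^*)$. This is the R\'enyi divergence of order $q\ge2$ between the law of the $k$-th iterate and the target with $g$ replaced by its Moreau envelope. With step size $h$, time $t_k=kh$, spectral gap $\alpha$ and smoothness constants $L_f\le L$, the result asserts that
\begin{align}
R_k&\le R_0-\frac{\alpha t_k}{q}(\kappa-Bh^2)+\cO(h^3) &&\text{if } R_0\ge1,\label{S1}\\
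R_k&\le R_0\,e^{-\kappa\alpha t_k/q}+Bh^2+\cO(h^3) &&\text{if } R_0<1,\label{S2}
\end{align}
where
\[
\kappa=1-\frac{2L^2h^2}{(1-hL)^2},\qquad B=\frac{q^2L_f^2(L+L_f)^2d}{\alpha}.
\]
A second part bounds $R_q(\rho_k\|\rho^*)$ by the same expressions at order $2q-1$, plus $\frac{q}{2q-1}L_g^2h$, where $L_g$ is the Lipschitz constant of $g$.

The argument in \cite{HOL}, which is the only one we know, has two demanding parts. First, following Vempala and Wibisono \cite{VW}, it embeds each step in a perturbed Fokker--Planck equation and differentiates the divergence along it. Second, it uses an expansion of the kernel score with error $\cO(h^2)$, whose derivation takes more derivatives than the hypotheses supply. The companion paper \cite{HOL2} treats the unsplit scheme in KL divergence, and assumes additional bounds on the score remainder and on spatial derivatives.

Our proof rests on the following observation. Put $w=\log(\rho_{k+1}/\rho_h^*)$, and let $\tE$ be the expectation reweighted by $e^{(q-1)w(x^{k+1})}$. Then
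\[
R_{k+1}\le R_k-q\,\tE\big[w(x^k)-w(x^{k+1})\big].
\]
One iteration is an inexact gradient step for $w$, so the descent lemma of smooth optimization bounds the right-hand side. Only the leading term of the kernel score is needed.

The statement in \cite{HOL} cannot be proved verbatim, so we say exactly what we obtain.
\begin{itemize}
\item The right-hand side of \eqref{S1} tends to $-\infty$ with $k$, so we read \eqref{S1} as valid while $R_k\ge1$. Theorem \ref{thm:main} proves it with $\kappa=1$ and with no error terms.
\item Theorem \ref{thm:main} also proves \eqref{S2}, with $\kappa=1$ and no error terms, until the bound reaches the level $Ch$. For a fixed $\rho_0\ne\rho^*$ and small $h$, this covers any bounded time interval. When the Hessians are Lipschitz, the same proof continues down to the level $Ch^2$.
\item If its remainder is meant to be uniform in $k$, then \eqref{S2} is false (Proposition \ref{prop:counter}). Theorem \ref{thm:bias} shows that it becomes true, with no further smoothness, once $B$ is replaced by another constant.
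\item The passage from $\rho_h^*$ to $\rho^*$ costs $\frac12L_g^2h$ and needs no change of order.
\end{itemize}

The H\"older step in our inequality is the elementary half of the variational formula for R\'enyi divergences \cite{ACD,BDK}. In related work, Dugar and Liang \cite{DL} use duality and hypercontractivity to prove KL contraction for the exact JKO scheme. Our use of the Poincar\'e inequality is taken from \cite{VW}. The idea of bounding the drift by the Fisher information under the reweighted measure comes from \cite{CEL}.

Section \ref{sec:scheme} recalls the scheme. Section \ref{sec:analysis} gives the assumptions, the lemmas and the convergence results, and Section \ref{sec:disc} discusses their limits. Appendix \ref{app:A} completes the short proof. Appendix \ref{app:B} treats the bias for all times.

\section{Regularized Wasserstein Proximal and the Splitting Scheme}\label{sec:scheme}

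The substitution $(f,g,h)\mapsto(\beta f,\beta g,h/\beta)$ reduces the scheme to the case $\beta=1$, which we assume throughout. The Moreau envelope of $g$ is
\[
g_h(x)=\min_y\Big\{g(y)+\frac{|x-y|^2}{2h}\Big\},
\]
and the minimizer is $\prox_g^h(x)=x-h\nabla g_h(x)$. We write the regularized target as
\[
\pi=\rho_h^*=e^{-V},\qquad V=f+g_h+\log Z_h .
\]
Let $H$ be convolution with $\mathcal N(0,hI)$, and let $G=H^2$. In this notation the kernel formula of \cite{LLO} reads
\begin{equation}\label{kernel}
K\rho=e^{-g/2}\,G\Big(\frac{\rho}{Ge^{-g/2}}\Big),
\end{equation}
and BRWP-splitting is the iteration
\begin{equation}\label{scheme}
\begin{cases}
x^{k+\frac12}=x^k-h\nabla f(x^k),\\
x^{k+1}=\prox_g^h(x^{k+\frac12})-h\nabla\log K\rho_{k+\frac12}(x^{k+\frac12}),
\end{cases}
\end{equation}
where $\rho_j$ is the law of $x^j$. Like the analysis in \cite{HOL}, ours concerns this mean-field iteration with the exact kernel.

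For $q\ge2$ and positive densities $\rho,\pi$, define
\[
F=\int\Big(\frac\rho\pi\Big)^q\pi,\qquad R_q(\rho\|\pi)=\frac{\log F}{q-1}.
\]
When $F<\infty$, we call the density $\nu=F^{-1}(\rho/\pi)^q\pi$ the \emph{tilt} of $(\rho,\pi)$.

\section{Convergence Analysis}\label{sec:analysis}

We first prove the rates of decay, and then turn to the bias that remains as $k\to\infty$.

\subsection{Convergence under Lipschitz scores}\label{sec:rates}

We make the following assumptions, and put $L=L_f+L_{g_h}+L_\rho$.
\begin{enumerate}[label=A.\arabic*:]
\item $f$ is convex with $L_f$-Lipschitz gradient, and $g$ is convex and $L_g$-Lipschitz.
\item $\nabla g_h$ is $L_{g_h}$-Lipschitz.
\item $\alpha\operatorname{Var}_\pi(\psi)\le\int|\nabla\psi|^2\pi$ for all bounded smooth $\psi$, where $\alpha>0$.
\item The laws $\rho_j$, $j=0,\frac12,1,\dots$, have positive densities with $L_\rho$-Lipschitz scores $\nabla\log\rho_j$.
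\end{enumerate}

These are the hypotheses of \cite{HOL} in the form in which they are used there. The Lipschitz condition on $g$ is listed in the first version of that paper, and $L_g$ appears in its theorem. The Poincar\'e constant is printed there on the other side of the inequality, but is used as a spectral gap. The score condition is worded for a Fokker--Planck solution, but is applied to the laws of the iterates.

We put $\eps=\sqrt h$. The proof also allows $\eps=h$ under the following optional condition.
\begin{enumerate}[label=A.\arabic*:,start=5]
\item The Hessians of $f$, $g$ and $\log\rho_k$, $k=0,1,\dots$, have a common Lipschitz constant.
\end{enumerate}

The constants $C$, $h_0$ and those in $\cO(\cdot)$ depend only on $d,q,L,L_g,\alpha$, and on the constant in A.5 when it is used. We always take $h\le h_0$. Estimates for functions hold pointwise on $\mathbb{R}^d$. A function is \emph{regular} if its gradient is $\cO(1)$-Lipschitz.

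The first lemma replaces the interpolation argument.

\begin{lemma}\label{lem:coupling}
Let $(X,X')$ be any coupling of densities $\rho$ and $\rho'=e^w\pi$ with finite divergences $R=R_q(\rho\|\pi)$ and $R'=R_q(\rho'\|\pi)$. Let $\tE[\,\cdot\,]=\E[\,\cdot\;e^{(q-1)(w(X')-R')}]$. Under $\tE$, the law of $X'$ is the tilt of $(\rho',\pi)$, and
\[
R'\le R-q\,\tE\big[w(X)-w(X')\big].
\]
\end{lemma}

\begin{proof}
The first claim is the definition of the tilt. Let $F=e^{(q-1)R}$ and $F'=e^{(q-1)R'}$. By Jensen's inequality and then H\"older's inequality,
\[
e^{(q-1)\tE[w(X)-w(X')]}\le\tE\,e^{(q-1)(w(X)-w(X'))}
=\frac1{F'}\int\frac\rho\pi\Big(\frac{\rho'}\pi\Big)^{q-1}\pi\le\Big(\frac F{F'}\Big)^{1/q}.
\]
Now take logarithms.
\end{proof}

\begin{lemma}[\cite{VW}]\label{lem:PI}
Assume A.3. Let $\rho=e^w\pi$ be a density with $w\in C^1$ and $R=R_q(\rho\|\pi)<\infty$, and let $\nu$ be its tilt. Then
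\[
\int|\nabla w|^2\nu\ge\frac{4\alpha}{q^2}\,(1-e^{-R}).
\]
\end{lemma}

\begin{proof}
By truncation and mollification, A.3 applies to $\psi=e^{qw/2}/\sqrt F$. We have $\int\psi^2\pi=1$ and $\int|\nabla\psi|^2\pi=\frac{q^2}4\int|\nabla w|^2\nu$. By Jensen's inequality,
\[
\Big(\int\psi\,\pi\Big)^2=F^{-1}\Big(\int e^{(q/2-1)w}\rho\Big)^2\le F^{-1}F^{\frac{q-2}{q-1}}=e^{-R}.\qedhere
\]
\end{proof}

Next we identify one iteration as an inexact gradient step. Fix $k$, and write \eqref{scheme} as $x^{k+1}=x^k-hb(x^k)$. Put
\[
\ell_j=\log\rho_j,\qquad w_j=\ell_j+V,\qquad
W=1+|\nabla V|+|\nabla\ell_k|+|\nabla\ell_{k+\frac12}|+|\nabla\ell_{k+1}| .
\]

\begin{lemma}\label{lem:kernel}
Assume A.1, A.2 and A.4. The field $b$ is $\cO(1)$-Lipschitz, and
\begin{gather}
b=\nabla w_j+\cO(\eps+hW)\qquad\text{for } j=k,\ k+1,\label{velocity}\\
|b|\le CW,\qquad W\le C(1+|\nabla V|+|b|).\label{weight}
\end{gather}
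\end{lemma}

Since $h$ is small, the second bound in \eqref{weight} remains true when $b$ is replaced by any field of the form $b+\cO(1+hW)$. The three lemmas give the convergence theorem.

\begin{theorem}\label{thm:main}
Assume A.1--A.4. Let $q\ge2$, $R_0<\infty$ and $h\le h_0$. The following hold for every $k$.
\begin{enumerate}
\item For the regularized target $\rho_h^*$,
\begin{align*}
R_k&\le\max\{R_0-\alpha t_k/q,\ 1\},\\
R_k&\le\max\{R_0\,e^{-\alpha t_k/q},\ Ch\}\qquad\text{if }R_0\le1 .
\end{align*}
If A.5 also holds, then $Ch$ may be replaced by $Ch^2$.
\item For the target $\rho^*$,
\[
R_q(\rho_k\|\rho^*)\le R_k+\tfrac12L_g^2h .
\]
\end{enumerate}
\end{theorem}

Lemma \ref{lem:kernel} and Theorem \ref{thm:main} are proved in Appendix \ref{app:A}. Since $\kappa\le1$, part (1) implies \eqref{S1} while $R_k>1$, and the proof also covers $R_k=1$. It implies \eqref{S2} for $t_k\le\frac q\alpha\log\frac{R_0}{Ch}$. Part (2) transfers both bounds to $\rho^*$. It is stronger than the transfer in \cite{HOL}, because $R_q\le R_{2q-1}$ and $\frac12<\frac q{2q-1}$.

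\subsection{Second-order bias for all times}\label{sec:bias}

The coefficient $B$ in \eqref{S2} comes from the bound $|\nabla f|\le L_f\sqrt d$. This bound is used in the proof in \cite{HOL}, but does not follow from the hypotheses. A Gaussian computation of the kind made in \cite{TOL} shows that $B$ can be too small.

\begin{prop}\label{prop:counter}
Let $d=1$, $q=2$, $g=0$, $f(x)=ax^2/2$ and $\rho_0=\mathcal N(0,1/(2a))$. For small $h$, we have $R_0<1$, and A.1--A.5 hold with $L_f=\alpha=a$, $L_{g_h}=0$ and $L_\rho=3a$. Moreover,
\[
\lim_{k\to\infty}R_k=\tfrac12a^2h^2+\cO(h^3),\qquad B=100a^3 .
\]
Hence, for $a<1/200$, the bound \eqref{S2} does not hold with a remainder uniform in $k$.
\end{prop}

The order $h^2$ is nevertheless correct, and it does not need A.5.

\begin{theorem}\label{thm:bias}
Assume A.1--A.4. Let $q\ge2$, $R_0\le1$ and $h\le h_0$. Then, for every $k$,
\begin{equation}\label{sqrtbound}
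\sqrt{R_k}\le e^{-0.55\,\alpha t_k/q}\sqrt{R_0}+Ch .
\end{equation}
If $\rho_0$ does not depend on $h$, and $h_0$ is allowed to depend on $\rho_0$, then for every $k$
\begin{equation}\label{uniform}
R_k\le R_0\,e^{-\alpha t_k/q}+Ch^2 .
\end{equation}
\end{theorem}

Both results are proved in Appendix \ref{app:B}. Theorem \ref{thm:main}(2) transfers \eqref{uniform} to $\rho^*$. When $L_g>0$, the difference $(\frac q{2q-1}-\frac12)L_g^2h$ absorbs $Ch^2$. In that case the exponential bound of \cite{HOL} for $\rho^*$ holds with its printed constants, for small $h$ and all $k$.

\section{Discussions}\label{sec:disc}

Lemma \ref{lem:coupling} holds for every coupling, and it reduces the decay of the R\'enyi divergence to a pointwise descent estimate. This is the simplification offered here. The proof of Theorem \ref{thm:bias} is longer, and we do not claim that it is shorter than the argument printed in \cite{HOL}. It supplies the second-order bias in a setting where the kernel expansion used there is not available.

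Several limits should be kept in mind. We have not tracked $C$ and $h_0$, whereas \cite{HOL} gives an explicit step size range and leaves the remainder unspecified. Assumption A.4 is a hypothesis on the iterates, and it is not automatic: explicit discretizations of Wasserstein gradient flows can lose regularity \cite{XL}. Finally, we do not treat finite particle systems, or the separate result for nonsmooth $g$ in \cite[Theorem 8]{HOL}.

\appendix

\section{Postponed Proofs in Section \ref{sec:rates}}\label{app:A}

For a vector field $v$, let $Mv=h\nabla(\nabla\cdot Gv)$. We use two elementary facts.
\begin{enumerate}[label=(G\arabic*)]
\item Each of $H-I$, $G-I$, $G^2-I$ and $M$ is convolution with an even scalar or matrix measure of total mass zero, whose $p$-th absolute moment is $\cO(h^{p/2})$. It therefore sends $\cO(1)$-Lipschitz functions to $\cO(\sqrt h)$, and regular functions to $\cO(h)$. It preserves bounds of the form $\cO(W^p)$, because $W\ge1$ and $W$ is $\cO(1)$-Lipschitz.
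\item $\nabla^jGu=\cO(h^{-j/2}\|u\|_\infty)$ for $j=1,2$.
\end{enumerate}
We also use one classical inequality. If $p$ is a $\lambda$-strongly log-concave density, then the log-Sobolev inequality \cite{BE} and the transport inequality \cite{OV} give
\begin{equation}\label{W2I}
\mathcal W_2(p',p)\le\lambda^{-1}\|\nabla\log(p'/p)\|_{L^2(p')},
\end{equation}
where $\mathcal W_2$ is the Wasserstein distance.

Part (a) of the next lemma is the known sub-Gaussian bound for the score; see \cite{AC}. Part (b) is a variant of the score perturbation lemma of \cite{LLT}.

\begin{lemma}\label{lem:regular}
Let $\varphi$ be regular.
\begin{enumerate}[label=(\alph*)]
\item If $e^\varphi$ is a density, then $\int e^{|\nabla\varphi|^2/C}e^\varphi\le 2^{d/2}$.
\item For $P\in\{H,G\}$, the function $\log Pe^\varphi$ is regular. For every $\cO(1)$-Lipschitz field $v$,
\[
\frac{P(e^\varphi v)}{Pe^\varphi}=Pv+\cO\big(h(1+|\nabla\varphi|)\big).
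\]
When $v=\nabla\varphi$, the left-hand side is $\nabla\log Pe^\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Lambda$ be a Lipschitz constant of $\nabla\varphi$. For every $z$,
\[
\int e^{z\cdot\nabla\varphi}e^\varphi\le e^{\Lambda|z|^2/2}\int e^{\varphi(x+z)}dx=e^{\Lambda|z|^2/2}.
\]
Average this over $z\sim\mathcal N(0,I/(2\Lambda))$.

(b) Let $\tau\in\{h,2h\}$ be the variance of $P$. The quotient at $x$ is the mean of $v$ under the density $p_x(y)\propto e^{\varphi(y)-|y-x|^2/(2\tau)}$, which is $1/(2\tau)$-strongly log-concave. By \eqref{W2I},
\[
\mathcal W_2(\mathcal N(x,\tau I),p_x)\le Ch(1+|\nabla\varphi(x)|),\qquad
\mathcal W_2(p_{x'},p_x)\le2|x-x'| .
\]
The first bound gives the estimate. The second, applied to $v=\nabla\varphi$, gives regularity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
The convex conjugate $g^*=(g_h)^*-\frac h2|\cdot|^2$ is $(1/L-h)$-strongly convex, so $g$ is regular. Applying Lemma \ref{lem:regular}(b) twice to \eqref{kernel}, and using $|\nabla g|\le L_g$, we find that $\log K\rho_{k+\frac12}$ is regular and
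\[
\nabla\log K\rho_{k+\frac12}=G\nabla\ell_{k+\frac12}+\tfrac12(G^2-I)\nabla g+\cO(hW).
\]
Now $b=\nabla f+(\nabla g_h+\nabla\log K\rho_{k+\frac12})\circ(I-h\nabla f)$, and $|\nabla f|\le|\nabla V|+L_g$. Hence $b$ is $\cO(1)$-Lipschitz, $|b|\le CW$, and
\begin{equation}\label{bhalf}
b=\nabla V+G\nabla\ell_{k+\frac12}+\tfrac12(G^2-I)\nabla g+\cO(hW).
\end{equation}

Let $(v,j)$ be $(\nabla f,k+\frac12)$ or $(b,k+1)$. The bi-Lipschitz map $I-hv$ pushes $\rho_k$ forward to $\rho_j$. So, almost everywhere,
\begin{equation}\label{jacobian}
\ell_j(x-hv(x))-\ell_k(x)=-\log\det(I-h\nabla v)=h\nabla\cdot v+\cO(h^2).
\end{equation}
The left-hand side is locally Lipschitz, with gradient $\nabla\ell_j-\nabla\ell_k+\cO(hW)$. Applying $\nabla G$ to \eqref{jacobian} and using (G2) gives
\[
G\nabla\ell_j=G\nabla\ell_k+Mv+\cO(hW).
\]
Define
\[
U=V+hG\Delta f+\tfrac12(G^2-I)g,\qquad \phi_k=G\ell_k+U .
\]
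Since $\nabla(hG\Delta f)=M\nabla f$, the two choices of $(v,j)$ and \eqref{bhalf} yield
\begin{equation}\label{fine}
b=\nabla\phi_k+\cO(hW),\qquad \nabla\phi_{k+1}=\nabla\phi_k+Mb+\cO(hW).
\end{equation}

By (G1), for $j=k,k+1$,
\[
\nabla\phi_j-\nabla w_j=(G-I)\nabla\ell_j+M\nabla f+\tfrac12(G^2-I)\nabla g=\cO(\eps).
\]
This proves \eqref{velocity} for $j=k$. For $j=k+1$ we also need $Mb=\cO(\eps+hW)$. If $\eps=\sqrt h$, this holds because $b$ is Lipschitz. Under A.5, we use $\nabla g_h=\nabla g\circ\prox_g^h=\nabla g+\cO(h)$. The case $j=k$ then shows that $b$ is within $\cO(hW)$ of the regular field $\nabla(f+g+\ell_k)$, and (G1) applies again.

Finally, by \eqref{velocity} and \eqref{bhalf}, each of the three scores in $W$ equals $b-\nabla V+\cO(1+hW)$. This gives \eqref{weight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} part (1)]
Let $\nu_k$ be the tilt of $(\rho_k,\pi)$. Its logarithm is regular, with gradient $q\nabla w_k-\nabla V$.

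\smallskip\noindent\textbf{Step 1: the divergences are finite.}
Suppose that $R_k<\infty$, and put $\xi=\nabla\log\nu_k$ and $T=I-hb$. Lemma \ref{lem:kernel} gives
\[
b=(\xi+\nabla V)/q+\cO(1+hW),\qquad W\circ T\le CW\le C(1+|\xi|+|\nabla V|).
\]
By \eqref{jacobian} and Young's inequality,
\[
w_{k+1}\circ T-w_k=-hb\cdot\nabla V+\cO(h+h^2W^2)\le Ch(1+|\xi|^2)-\frac h{2q}|\nabla V|^2 .
\]
Lemma \ref{lem:regular}(a) for $\nu_k$ then shows that, for every $p\ge0$,
\begin{equation}\label{moments}
\int W^pe^{qw_{k+1}}\pi=e^{(q-1)R_k}\int (W\circ T)^p\,e^{(q-1)(w_{k+1}\circ T-w_k)}\,\nu_k<\infty .
\end{equation}
The case $p=0$ gives $R_{k+1}<\infty$.

\smallskip\noindent\textbf{Step 2: descent.}
Now let $a=\nabla w_{k+1}(x^{k+1})$ and $\xi=\nabla\log\nu_{k+1}(x^{k+1})=qa-\nabla V(x^{k+1})$. By Lemma \ref{lem:kernel}, $W(x^{k+1})\le C(1+|a|+|\xi|)$, and
\[
b(x^k)=b(x^{k+1})+\cO\big(hW(x^{k+1})\big)=a+\cO\big(h|a|+\eps(1+|\xi|)\big).
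\]
Since $\nabla w_{k+1}$ is $L$-Lipschitz,
\[
w_{k+1}(x^k)-w_{k+1}(x^{k+1})\ge h\,a\cdot b(x^k)-\frac{Lh^2}2|b(x^k)|^2\ge\frac45h|a|^2-Ch\eps^2(1+|\xi|^2).
\]
Insert this in Lemma \ref{lem:coupling}. Lemma \ref{lem:regular}(a) gives $\tE|\xi|^2\le C$, and Lemma \ref{lem:PI} bounds $\tE|a|^2$ from below. Put $\gamma=\alpha/q$. Since $\frac{16}5(1-e^{-R})\ge2\min\{R,1\}$, we obtain
\[
R_{k+1}+2\gamma h\min\{R_{k+1},1\}\le R_k+C_1h\eps^2 .
\]

\smallskip\noindent\textbf{Step 3: iteration.}
Let $\theta=2C_1\eps^2/\gamma$. For small $h$ we have $\theta\le1$ and $e^{\gamma h}\le1+\frac32\gamma h$. If $R_{j+1}\ge\theta$, then Step 2 gives
\[
R_{j+1}+\tfrac32\gamma h\min\{R_{j+1},1\}\le R_j ,
\]
and in particular $R_j\ge\theta$. So if $R_k\ge\theta$, this inequality holds for all $j<k$, and $R_0\ge\dots\ge R_k$. When $R_k\ge1$, summing gives $R_k\le R_0-\gamma t_k$. When $R_0\le1$, multiplying gives $R_k\le e^{-\gamma t_k}R_0$.
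\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} part (2)]
The bound $g(y)\ge g(x)-L_g|x-y|$ gives $0\le g-g_h\le L_g^2h/2$. Hence $Z\le Z_h$ and $\pi\le e^{L_g^2h/2}\rho^*$. Substitute this in the definition of $R_q$.
\end{proof}

\section{Postponed Proofs in Section \ref{sec:bias}}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Here $K=G$, and all the iterates are centered Gaussians. Let $\eta=ah$. Denote the variances of $\rho_k$ and $\rho_{k+\frac12}$ by $v_k/a$ and $z_k/a$. Then \eqref{scheme} reads
\[
z_k=(1-\eta)^2v_k,\qquad v_{k+1}=z_k\Big(1+\frac\eta{z_k+2\eta}\Big)^2,\qquad v_0=\tfrac12 .
\]
The map $v_k\mapsto v_{k+1}$ is increasing, because $(z+2\eta)(z+3\eta)>2\eta z$. The ratio $v_{k+1}/v_k$ is strictly decreasing in $v_k$, and it equals $1$ at
\[
v_*=\frac{1-3\eta}{(1-\eta)^2}=1-\eta+\cO(\eta^2).
\]
So $v_k$ increases to $v_*$. In particular $v_k,z_k\ge\frac13$ for small $h$, which gives A.4. The other assumptions are immediate. A Gaussian integral gives $R_k=-\frac12\log(1-(1-v_k)^2)$, from which the claims about $R_0$ and the limit follow. Finally, $L=4a$, so $B=4a^2(5a)^2/a$.
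\end{proof}

For Theorem \ref{thm:bias} we need to know that $\sqrt{R_q}$ is stable under bounded changes of the log-densities.

\begin{lemma}\label{lem:stable}
Let $\sigma,\mu$ be positive densities with $r=R_q(\sigma\|\mu)<\infty$ and tilt $\nu$. Then
\begin{equation}\label{hellinger}
\|\sqrt\nu-\sqrt\sigma\|_2^2\le(q-1)r,\qquad\|\sqrt\nu-\sqrt\mu\|_2^2\le(q-1)r .
\end{equation}
If $\sigma'\propto e^{a}\sigma$ and $\mu'\propto e^{a'}\mu$ with $|a|,|a'|\le\eta$, then $|\sqrt{R_q(\sigma'\|\mu')}-\sqrt r|\le3\sqrt q\,\eta$.
\end{lemma}

\begin{proof}
Let $F=e^{(q-1)r}$. We have $\int(\sigma/\mu)^s\mu\ge1$ for $s\ge1$, so $\int\sqrt{\nu\sigma}$ and $\int\sqrt{\nu\mu}$ are at least $F^{-1/2}$. As $2(1-F^{-1/2})\le\log F$, this gives \eqref{hellinger}.

Along $\sigma_t\propto e^{ta}\sigma$ and $\mu_t\propto e^{ta'}\mu$, the divergence satisfies
\[
\dot r=\frac q{q-1}\int a\,(\nu_t-\sigma_t)-\int a'(\nu_t-\mu_t).
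\]
Since $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$ for densities, \eqref{hellinger} gives $|\dot r|\le6\eta\sqrt{qr}$. Integrate over $t\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
By \eqref{fine}, $b$ is closer to $\nabla\phi_k$ than to $\nabla w_k$. We therefore follow the divergence defined by $\phi_k$. The use of a mollified functional is in the spirit of blob methods \cite{CCP}.

By (G1) and (G2), the functions $U$ and $\phi_k$ are regular, with $U=V+\cO(h)$ and $\phi_k=w_k+\cO(h)$. Let $\mu\propto e^{-U}$, $\sigma_k\propto e^{\phi_k}\mu$ and $r_k=R_q(\sigma_k\|\mu)$. By Lemma \ref{lem:stable},
\begin{equation}\label{convert}
|\sqrt{r_k}-\sqrt{R_k}|\le Ch .
\end{equation}

Fix $k$, and put $\delta=\phi_{k+1}-\phi_k$. For $t\in[0,1]$ define
\[
\phi=\phi_k+t\delta,\qquad\sigma\propto e^\phi\mu,\qquad\nu\propto e^{q\phi}\mu,\qquad r(t)=R_q(\sigma\|\mu).
\]
The function $r$ is continuous on $[0,1]$, and on $(0,1)$ its derivative is
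\[
\dot r=\frac q{q-1}\int\delta\,(\nu-\sigma).
\]
With $\gamma=\alpha/q$, we will show that
\begin{equation}\label{goal}
\dot r\le-1.1\,\gamma h\,r+Ch^3\qquad\text{whenever } r\le\tfrac54 .
\end{equation}
Fix such a $t\in(0,1)$, and set
\[
c=Hb,\qquad m=H\nu,\qquad N^2=\int|c|^2m,\qquad\zeta=h\nabla\cdot Gb .
\]
Then $c$ is $\cO(1)$-Lipschitz, $\zeta=\cO(h)$ and $\nabla\zeta=Mb$. By \eqref{fine},
\begin{equation}\label{gradphi}
\nabla\delta=\nabla\zeta+\cO(hW),\qquad\nabla\phi=b+tMb+\cO(hW)=c+\cO(\sqrt h+hW).
\end{equation}

\smallskip\noindent\textbf{Step 1: moments.}
By \eqref{moments} and H\"older's inequality, all moments of $W$ under $\nu$, and hence under $m$, are finite. Together with the bound on $\int W^4\sigma$ below, this justifies the later integrations by parts.

By Jensen's inequality, $m\ge e^{H\log\nu}\ge e^{-Ch}\nu$. By Lemma \ref{lem:regular}(b) and \eqref{gradphi}, $\log m$ is regular, and both $\nabla\log\nu$ and $\nabla\log m$ equal $qc-\nabla V+\cO(1+hW)$. So \eqref{weight} bounds $W$ by a constant multiple of each of
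\[
1+|c|+|\nabla\log\nu|,\qquad1+|c|+|\nabla\log m|,\qquad1+|\nabla U|+|\nabla\log\sigma| .
\]
By the Cauchy--Schwarz inequality and $R_2\le R_q$, we have $\int|\nabla U|^4\sigma\le e^{r/2}(\int|\nabla U|^8\mu)^{1/2}$. Lemma \ref{lem:regular}(a) now gives
\begin{equation}\label{Wmoments}
\int W^2m\le C(1+N^2),\qquad\int W^4\sigma\le C .
\end{equation}
Next, $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$ for any two densities. With \eqref{hellinger} and the Cauchy--Schwarz inequality, this gives
\[
\int(1+|\nabla\log\nu|^2)(\nu-\sigma)_++\int W^2(\sigma-\nu)_+\le C\sqrt r .
\]
Since $\int|c|^2\nu\le CN^2$, it follows that
\begin{equation}\label{remainder}
\int W^2|\nu-\sigma|\le C(N^2+\sqrt r).
\end{equation}

\smallskip\noindent\textbf{Step 2: the increment is nearly a divergence.}
By \eqref{jacobian} and Taylor's formula,
\[
\ell_{k+1}-\ell_k=h(\nabla\cdot b+b\cdot\nabla\ell_{k+1})+\cO(h^2W^2).
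\]
Apply $G$ to this identity. Two $\cO(1)$-Lipschitz fields have covariance $\cO(h)$ under $G$, so $G(b\cdot\nabla\ell_{k+1})=Gb\cdot G\nabla\ell_{k+1}+\cO(h)$. Also $G\nabla\ell_{k+1}=\nabla\log\sigma+(1-t)\nabla\delta$. With $v=e^{(1-t)\zeta}Gb$, we obtain from \eqref{gradphi} that
\begin{align*}
\delta&=h\big[\nabla\cdot Gb+Gb\cdot(\nabla\log\sigma+(1-t)\nabla\zeta)\big]+\cO(h^2W^2)\\
&=h\,\sigma^{-1}\nabla\cdot(\sigma v)+\cO(h^2W^2).
\end{align*}
Since $\nu/\sigma\propto e^{(q-1)\phi}$, integration by parts shows that the first term contributes $-qh\int v\cdot\nabla\phi\,\nu$ to $\dot r$. Both $Gb$ and $\nabla\phi$ equal $c+\cO(\sqrt h+hW)$, so replacing $v$ by $Gb$ changes this integral by $\cO(hN^2+h^2)$. By \eqref{remainder},
\begin{equation}\label{rdot}
\dot r\le-qh\int Gb\cdot\nabla\phi\,\nu+Ch^2(N^2+\sqrt r+h).
\end{equation}

\smallskip\noindent\textbf{Step 3: positivity.}
We have $Gb=Hc$, and $H$ is symmetric. By Lemma \ref{lem:regular}(b) and \eqref{gradphi},
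\begin{equation}\label{pairing}
\int Gb\cdot\nabla\phi\,\nu=\int c\cdot H(\nu\nabla\phi)=\int c\cdot\big(c+tMc+\cO(hW)\big)\,m .
\end{equation}
Let $\psi=\sqrt m$, and let $M(z)$ be the even symmetric kernel of $M$. Symmetrizing as in the IMS localization formula \cite{CFKS}, we get
\[
\int c\cdot Mc\;m=\int\psi c\cdot M(\psi c)+\frac12\iint(\psi(x)-\psi(y))^2\,c(x)\cdot M(x-y)c(y)\,dx\,dy .
\]
The Fourier symbol of $M$ is $-h\omega\omega^Te^{-h|\omega|^2}$, whose norm is at most $1/e$. So the first term is at least $-N^2/e$.

For the second term, put $z=y-x$. We have
\[
(\psi(x)-\psi(y))^2|c(x)||c(y)|\le|z|^2\int_0^1|\nabla\psi(x+sz)|^2\big(|c(x+sz)|+C|z|\big)^2ds .
\]
By (G1), the second term is therefore at most $C\int(h|c|^2+h^2)|\nabla\log m|^2m$ in absolute value. Here $\int|\nabla\log m|^2m\le C$, and integration by parts gives
\[
\int|c|^2|\nabla\log m|^2m=-\int\big(|c|^2\Delta\log m+\nabla|c|^2\cdot\nabla\log m\big)\,m\le C(N^2+N).
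\]
With \eqref{Wmoments}, the quantity in \eqref{pairing} is thus at least $(1-1/e)N^2-C(hN^2+hN+h^2)$. Since $1-1/e>0.6$, Young's inequality and \eqref{rdot} give
\begin{equation}\label{rdot2}
\dot r\le-0.6\,qhN^2+Ch^2\sqrt r+Ch^3 .
\end{equation}

\smallskip\noindent\textbf{Step 4: the Poincar\'e inequality.}
Let $\chi=H(\phi-t\zeta)$. Then $\chi=\phi+\cO(h)$, and $\nabla\chi=c+\cO(hW)$ by \eqref{gradphi}. Let $\hat\sigma\propto e^\chi\pi$, and let $\hat r$ and $\hat\nu$ be the divergence and the tilt of $(\hat\sigma,\pi)$. We have $\hat\nu\le e^{Ch}m$. Lemma \ref{lem:stable} gives $|\sqrt{\hat r}-\sqrt r|\le Ch$. In particular $\hat r\le\frac32$, so $1-e^{-\hat r}\ge\hat r/2$. By Lemma \ref{lem:PI} and \eqref{Wmoments},
\[
\frac{\sqrt{2\alpha r}}q\le\|\nabla\chi\|_{L^2(\hat\nu)}+Ch\le(1+Ch)N+Ch .
\]
Squaring gives $0.6\,qN^2\ge1.15\,\gamma r-Ch^2$. Insert this in \eqref{rdot2}, and bound $Ch\sqrt r$ by $0.05\,\gamma r+\cO(h^2)$. This proves \eqref{goal}.

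\smallskip\noindent\textbf{Step 5: conclusion.}
By \eqref{convert}, $r_0<\frac54$. For small $h$, the right-hand side of \eqref{goal} is negative near $r=\frac54$, so $r$ never reaches that level. Gr\"onwall's inequality gives
\[
r_k\le e^{-1.1\gamma t_k}r_0+Ch^2,
\]
and \eqref{convert} turns this into \eqref{sqrtbound}.

For $t_k\ge1$, squaring \eqref{sqrtbound} with $(x+y)^2\le e^{0.1\gamma}x^2+Cy^2$ gives \eqref{uniform}. Now let $t_k\le1$. Since $|g-g_h|\le L_g^2h/2$, Lemma \ref{lem:stable} shows that
\[
\sqrt{R_0}=\sqrt{R_q(\rho_0\|\rho^*)}+\cO(h).
\]
If $\rho_0=\rho^*$, then $R_0\le Ch^2$, and \eqref{uniform} follows from \eqref{sqrtbound}. Otherwise $R_0e^{-\gamma}\ge Ch$ for small $h$, and \eqref{uniform} follows from Theorem \ref{thm:main}.
\end{proof}

\end{document}
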